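# Optimality of Regularized Score Matching for Smooth High-Dimensional Graphical Models with Missing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to select the graph of a smooth non-Gaussian graphical model when each data entry is observed independently with known probability $q$. The models have $m$ periodic variables, interactions of order at most $t$, and a fixed bound on a smoothness norm of the interactions at each node. The task is to find all edges above a fixed strength and no false edge. Regularized score matching with inverse probability weights does this with $O(q^{-(2t-1)}\log m)$ observations. Our main result is a matching lower bound for all estimators. It holds when the norm bound is large enough, the strength is small enough, and $m$ exceeds a fixed power of $2/q$. Pairwise models then require order $q^{-3}\log m$ observations, although $O(q^{-2})$ suffice in fixed dimension. The lower bound uses no computational assumption and holds on graphs of bounded degree. If also $\log m\le q^{-1/2}$, it holds for exact recovery of graphs that have only strong edges.

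## 1. Introduction

The conditional independence graph of a random vector $X=(X_1,\dots,X_m)$ joins two coordinates when they are dependent given all others. Outside the Gaussian family, likelihood methods for estimating this graph face an intractable normalizing constant. Lin, Drton and Shojaie (2016) avoided the constant by regularizing the score matching loss of Hyvärinen (2005), which is quadratic in any continuous exponential family. They suggested that this structure should also yield methods for missing data, along the lines of Loh and Wainwright (2012).

Such a method is easy to write down, but it appears wasteful. Suppose that each entry is observed with probability $q$. In a pairwise model, each sufficient statistic involves at most two variables, and a given pair is observed in a fraction $q^2$ of the rows. The score matching loss multiplies terms from two edges that share a node. In general it therefore needs three variables at once, and these are observed in only a fraction $q^3$ of the rows. For interactions of order $t$, the fractions are $q^t$ and $q^{2t-1}$. The extra factor is absent from the Gaussian loss, and it can be avoided whenever $m$ is fixed. One would expect it to be the price of a convenient loss.

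We show that in high dimensions every method must pay this factor. For the smoothness classes defined in Section 2, with a sufficiently large norm bound and a sufficiently small detection level, the minimax sample size is of order
$$q^{-(2t-1)}\log m$$
for all $q\in(0,1]$ and all $m\ge(2/q)^A$, where $A$ depends only on $t$. Regularized score matching attains this rate in polynomial time. We also show that the rate cannot hold for small $q$ unless $m$ is at least a power of $1/q$.

Gaussian graphical models with missing entries were treated by Loh and Wainwright (2012) and Kolar and Xing (2012). For discrete models, Hamilton, Koehler and Moitra (2017) and Goel, Kane and Klivans (2019) obtained sample sizes logarithmic in $m$. The latter bound, for Ising models, is exponential in $1/q$. Uehara, Matsuda and Kim (2020) and Givens, Liu and Reeve (2025) adapted score matching to missing data, but did not give minimax rates for graph selection. For complete data, guarantees for continuous models were given by Shah, Shah and Wornell (2021) and Smedira et al. (2026), and lower bounds for Ising models by Santhanam and Wainwright (2012).

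A related line of work shows that recovering parameters from sufficient statistics is computationally hard (Bresler, Gamarnik and Shah, 2014; Montanari, 2015), and that higher moments restore tractability (Jayakumar et al., 2026). Our obstruction is statistical, and the estimator may use every observed entry. Bento and Montanari (2011) exhibited different graphs with nearly equal low-dimensional marginals, but their example has growing degrees and can be resolved by global statistics. We know of no earlier minimax lower bound for graph selection in which the exponent of $1/q$ exceeds the order of the interactions.

Our construction borrows reliable computation with noisy gates from von Neumann (1956) and Pippenger (1985), and the refreshing of secret shares from Ishai, Sahai and Wagner (2003). Circuits were embedded in Markov random fields by Bogdanov, Mossel and Vadhan (2008) to prove computational hardness.

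Section 2 describes the models and the estimator. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits. Appendix A contains the facts about noisy circuits.

### Notation

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. Densities and integrals refer to the uniform probability measure, and $\mathrm i$ is the imaginary unit. The norm of $L^2(P)$ is $\|\cdot\|_P$. Total variation distance is denoted by $\mathrm{TV}$, and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The $i$th row of the data matrix is $x^{(i)}$. The set of observed coordinates in a row is its *mask*.

## 2. Score Matching with Missing Data

### 2.1. Interaction models

Fix $t\ge2$ and $\Lambda\ge1$. Let $\mathcal P(\Lambda)$ be the set of distributions on $\mathbb T^m$ whose densities satisfy
$$\log p(x)=\sum_\omega\theta_\omega e^{\mathrm i\omega\cdot x},\qquad \max_j\sum_{\omega:\,\omega_j\ne0}\|\omega\|_1^3\,|\theta_\omega|\le\Lambda .\tag{2.1}$$
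Here $\omega$ ranges over the vectors in $\mathbb Z^m$ with at most $t$ nonzero entries. Pairwise models have $t=2$. No sparsity, eigenvalue or irrepresentability condition is imposed.

The score at node $j$ is $s_j=\partial_j\log p$. Much as in Morrison, Baptista and Marzouk (2017), we measure the strength of a pair $j\neq k$ by a mixed derivative,
$$\kappa_{jk}=\|\partial_j\partial_k\log p\|_P .$$
The pair is an edge if and only if $\kappa_{jk}>0$. For a Gaussian density, the same formula gives the absolute value of an entry of the precision matrix.

We draw $n$ independent rows from $P$. Each entry is observed with known probability $q$, independently of everything else.

### 2.2. Regularized score matching

Fix a detection level $\kappa\in(0,1]$, and put
$$\varepsilon=\frac{\kappa^4}{(480\Lambda^3)^2},\qquad R=\lceil\varepsilon^{-1/4}\rceil .$$
We use a series expansion, as in Janofsky (2015). Let $h_j(x)$ list the functions $\cos(\omega\cdot x)/\|\omega\|_1^2$ and $\sin(\omega\cdot x)/\|\omega\|_1^2$ for the frequencies in (2.1) with $\omega_j\ne0$ and $\|\omega\|_1\le R$. Define
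$$\Gamma_j=E[h_jh_j^T],\qquad g_j=E[\partial_jh_j],\qquad \Gamma_{jk}=E[\partial_kh_j\,\partial_kh_j^T].\tag{2.2}$$
Each entry is the mean of a function $f$ with $|f|\le1$ that depends on a set $J$ of at most $2t-1$ coordinates. We estimate it by
$$\frac1n\sum_{i=1}^nq^{-|J|}\,\mathbf 1\{J\text{ is observed in row }i\}\,f(x^{(i)}).\tag{2.3}$$
This gives $\hat\Gamma_j$, $\hat g_j$ and $\hat\Gamma_{jk}$. Following Datta and Zou (2017), let $\tilde\Gamma_j$ be a positive semidefinite matrix closest to $\hat\Gamma_j$ in the entrywise maximum norm. The regularized score matching estimator is
$$\hat\beta_j\in\arg\min_{\|\beta\|_1\le2\Lambda}\Big\{\tfrac12\beta^T\tilde\Gamma_j\beta+\hat g_j^T\beta\Big\}.\tag{2.4}$$
We join $j<k$ when $\hat\beta_j^T\hat\Gamma_{jk}\hat\beta_j>\kappa^2/4$. For fixed $t$, $\Lambda$ and $\kappa$, both optimization problems are convex programs of size polynomial in $m$.

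## 3. Theory

### 3.1. Setup

Call a graph *$\kappa$-correct* for $P$ if it contains every pair with $\kappa_{jk}\ge\kappa$ and no pair with $\kappa_{jk}=0$. Let $n^*(m,q)$ be the least $n$ for which some estimator is $\kappa$-correct with probability at least $2/3$ under every $P\in\mathcal P(\Lambda)$.

Define $n^*_{\rm exact}(m,q)$ in the same way for the subclass in which every edge has strength at least $\kappa$. There, being $\kappa$-correct means exact recovery. Clearly $n^*_{\rm exact}\le n^*$.

### 3.2. Main results

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all $P\in\mathcal P(\Lambda)$ and $\delta\in(0,1)$. If*
$$n\ge C\,t\,\varepsilon^{-2}\,q^{-(2t-1)}\log(3mR/\delta),$$
*then the graph from Section 2.2 is $\kappa$-correct with probability at least $1-\delta$.*

The converse is our main result.

**Theorem 2.** *For every $t\ge2$ there are positive constants $\Lambda_0,\kappa_0,A,c$, depending only on $t$, with the following property. Let $\Lambda\ge\Lambda_0$, $\kappa\le\kappa_0$, $q\in(0,1]$ and $m\ge(2/q)^A$. Then*

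*(a) $n^*(m,q)\ge c\,q^{-(2t-1)}\log m$;*

*(b) $n^*_{\rm exact}(m,q)\ge c\,q^{-(2t-1)}\min\{\log m,\;q^{-1/2}\}$.*

*Both bounds remain true if all degrees are required to be at most a constant that depends only on $t$.*

**Corollary 1.** *Under the conditions of Theorem 2,*
$$n^*(m,q)\asymp q^{-(2t-1)}\log m,$$
*with constants depending only on $t$, $\Lambda$ and $\kappa$. If also $\log m\le q^{-1/2}$, then the same holds for $n^*_{\rm exact}$. Regularized score matching attains these rates.*

The next result shows that the exponent $2t-1$ is an effect of high dimension.

**Proposition 1.** *For all $m\ge2$ and $q\in(0,1]$, we have $n^*(m,q)\le C(t,\Lambda,\kappa)\,m^2q^{-t}\log m$.*

### 3.3. Outline of the lower bound

We first build a small system, the *core*, with two possible laws. Under the first, variables $x_1,\dots,x_t$ interact directly. Under the second, there is instead an interaction of high order among bits stored at the boundary of the core. The laws agree on any $2t-2$ interior variables together with a few boundary bits.

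The second law has too high an order to lie in $\mathcal P(\Lambda)$. We therefore split the parities of the boundary bits into random shares and copy them many times through a circuit. Many weak interactions of order $t$ among the copies then add up to the required interaction. An incomplete row almost never contains a full set of shares.

Finally, we hide the weak interactions. In part (a), they pass through variables whose positions are unknown. In part (b), they are added to strong edges and have unknown signs.

## 4. Proofs

### 4.1. Proof of Theorem 1

The summands in (2.3) are bounded by $q^{-(2t-1)}$, and so are their second moments. By Bernstein's inequality, each estimate has error above $\varepsilon$ with probability at most $2\exp(-nq^{2t-1}\varepsilon^2/4)$. There are at most $(3mR)^{Ct}$ entries in (2.2). So with probability at least $1-\delta$, all errors are at most $\varepsilon$. The rest of the proof is deterministic.

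Integration by parts gives
$$\tfrac12\beta^T\Gamma_j\beta+g_j^T\beta=\tfrac12\|\beta^Th_j-s_j\|_P^2-\tfrac12\|s_j\|_P^2 .$$
The entries of $\tilde\Gamma_j$ are within $2\varepsilon$ of those of $\Gamma_j$. On the feasible set, the objective in (2.4) is therefore within $6\Lambda^2\varepsilon$ of this population loss.

By (2.1), truncating the series of $s_j$ gives a feasible $\beta^*$ with $|\beta^{*T}h_j-s_j|\le\Lambda/R^2$. Hence $f=\hat\beta_j^Th_j-s_j$ satisfies
$$\|f\|_P^2\le\Lambda^2R^{-4}+24\Lambda^2\varepsilon\le25\Lambda^2\varepsilon .$$
Moreover, $|\partial_kf|\le3\Lambda$, $|\partial_k^2f|\le3\Lambda$ and $|s_k|\le\Lambda$. A second integration by parts yields
$$\|\partial_kf\|_P^2=-E\big[f\,(\partial_k^2f+s_k\partial_kf)\big]\le30\Lambda^3\sqrt\varepsilon=\kappa^2/16 .$$
Thus $(\hat\beta_j^T\Gamma_{jk}\hat\beta_j)^{1/2}$ is within $\kappa/4$ of $\kappa_{jk}$. Replacing $\Gamma_{jk}$ by $\hat\Gamma_{jk}$ changes the quadratic form by at most $4\Lambda^2\varepsilon\le\kappa^2/16$. The statistic is therefore at least $\kappa^2/2$ if $\kappa_{jk}\ge\kappa$, and at most $\kappa^2/8$ if $\kappa_{jk}=0$. ∎

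### 4.2. Proof of Proposition 1

Put $\eta=\varepsilon^2/(4m\Lambda)$. With the stated sample size and probability at least $2/3$, formula (2.3) estimates within $\eta$ all moments $\mu_\omega=Ee^{\mathrm i\omega\cdot X}$ with $\omega$ as in (2.1) and $\|\omega\|_1^3\le1/\eta$. Choose any $P'\in\mathcal P(\Lambda)$ whose moments are within $\eta$ of these estimates.

Then $|\mu_\omega-\mu'_\omega|\le2\eta\|\omega\|_1^3$ for every frequency in (2.1). By Pinsker's inequality,
$$4\,\mathrm{TV}(P,P')^2\le \mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)=\sum_{\omega\neq0}(\theta_\omega-\theta'_\omega)(\mu_\omega-\mu'_\omega)\le4m\Lambda\eta=\varepsilon^2 .$$
So the exact values of (2.2) under $P'$ are within $\varepsilon$ of those under $P$. Use them as the estimates in Section 2.2, and apply the deterministic part of Section 4.1. ∎

### 4.3. Reduction to a testing problem

From now on, $c$ and $C$ denote positive constants that depend only on $t$. Put $M=\lfloor m^{1/3}\rfloor$.

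We will construct two priors, numbered $0$ and $1$, on models with at most $m^{2/3}$ variables. A fixed pair $x_1,x_2$ is a non-edge under prior 0 and has strength at least $\kappa_0$ under prior 1. Let $\bar O_k$ be the law of $n$ incomplete rows from one model drawn from prior $k$. We will show that
$$\bar O_0(\mathcal A)\le20\,e^{Cnq^{2t-1}}\,\bar O_1(\mathcal A)+0.1\qquad\text{for every event }\mathcal A.\tag{4.1}$$

To see that this suffices, take $M$ independent copies and pad with isolated uniform variables. Let $\Pi_*$ be the law of the data when all copies follow prior 1. Let $\Pi_l$ be the law when copy $l$ follows prior 0 instead. Let $\mathcal A_l$ be the event that the estimated graph omits the pair in copy $l$ and in no other copy.

A successful estimator has $\Pi_l(\mathcal A_l)\ge2/3$. By Fubini's theorem, (4.1) also holds for $\Pi_l$ and $\Pi_*$. Since the events $\mathcal A_l$ are disjoint, summing over $l$ gives $M\le36e^{Cnq^{2t-1}}$. For large $A$, this implies $n\ge cq^{-(2t-1)}\log m$.

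If $q$ exceeds a constant $q_0$, then (4.1) holds for the two-variable densities $1$ and $1+\frac12\cos x_1\cos x_2$. This proves both parts in that case. We may thus assume that $q\le q_0$, with $q_0$ as small as needed. Set
$$K=16t^2(t-1),\qquad N=2\big\lceil q^{-K(1-1/(4t))}\big\rceil,\qquad B=2\lceil C_0\log(1/q)\rceil ,$$
where $C_0$ is a large constant, and take $A\ge12K$. We write $f\lessapprox g$ for $f\le C\log^C(1/q)\,g$.

### 4.4. The core

A *block* is a vector in $\mathbb T^B$. To *flip* a block is to add $\pi$ to all its coordinates. The following lemma is proved in Appendix A.

**Lemma 1.** *There is a smooth $\psi:\mathbb T\to[-1,1]$ with $\psi(y+\pi)=-\psi(y)$ such that the objects below exist for all large even $B$. Say that a block carries the bit $b\in\{\pm1\}$ if $bB^{-1}\sum_l\psi(y_l)\ge7/8$.*

*(i) A **source** is a random block with a flip-invariant law. It has a bit $b$, a function of the block that changes sign under a flip, and it carries $b$ with probability at least $1-e^{-cB}$. A distinguished coordinate $y$, its **pin**, has $\rho:=E[b\psi(y)]\ge1/2$.*

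*(ii) A **unit** is a Markov kernel from one or two input blocks to $O(B^2)$ new variables, which include an output block. Flipping one input flips the law of the output.*

*(iii) There are laws $\mathcal R_+$ and $\mathcal R_-$, flips of each other, such that a draw from $\mathcal R_b$ carries $b$ with probability at least $1-e^{-cB}$. If the inputs of a unit carry bits with product $b$, then its output law is within $e^{-cB}$ of $\mathcal R_b$ in total variation.*

*(iv) The output block has a distinguished coordinate $y$, also called its pin. We have $E\cos2y=0$ for all inputs and under $\mathcal R_\pm$. Under $\mathcal R_+$, we have $E\psi(y)\ge\max\{1/2,\,|E\psi(y)\cos2y|\}$.*

*(v) The densities of sources and units are proportional to products of smooth positive factors of at most two variables. The factors come from a finite list that does not depend on $B$, and each variable occurs in a bounded number of them.*

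A *port* of a variable $u$ consists of two sources, with bits $b,b'$ and pins $y,y'$, and the factors
$$1+\tfrac12\psi(y)\cos u,\qquad1+\tfrac12\psi(y')\sin u .$$
Each factor has mean one under the source law, so this defines a conditional law of the port given $u$. Its density is a trigonometric polynomial of degree at most two in $u$. The statistic $Y=2(b+\mathrm ib')/\rho$ satisfies $E[Y\mid u]=e^{\mathrm iu}$.

A *link* consists of independent uniform variables $u_1,\dots,u_{t-1}$, each with $L=3K^2$ conditionally independent ports. Let $\nu$ range over $\{3K,6K,\dots,3K^2\}$. By Lagrange interpolation, there are weights $w_\nu$ such that $\sum_\nu w_\nu\Phi(\nu)=\Phi(0)$ for every polynomial $\Phi$ of degree less than $K$.

Let $U_{l,\nu}$ be the average, over all sets of $\nu$ ports of $u_l$, of the product of their statistics $Y$. With $s=u_1+\dots+u_{t-1}$, define
$$W=\frac1K\sum_\nu e^{\mathrm i\nu s},\qquad Z=4K\sum_\nu w_\nu\prod_{l=1}^{t-1}U_{l,\nu}.$$
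We attach the link to a variable $x$ through the factor
$$1+\tfrac14\big(e^{\mathrm ix}\,\overline W+e^{-\mathrm ix}\,W\big).\tag{4.2}$$
This factor involves $t$ variables, is at least $1/2$, and has mean one for each $x$.

**Lemma 2.** *Let $V$ consist of fewer than $K$ ports of an attached link and a proper subset of $u_1,\dots,u_{t-1}$. Then $V$ is independent of $x$, and $E[Z\mid x,V]=e^{\mathrm ix}$.*

*Proof.* We compute in the link without the factor (4.2). Let $J_l$ be the set of ports of $u_l$ that are in $V$. Write each $Y$ as $e^{\mathrm iu_l}\{1+(Ye^{-\mathrm iu_l}-1)\}$ and expand. With $(\nu)_k$ denoting a falling factorial,
$$E[U_{l,\nu}\mid u,V]=e^{\mathrm i\nu u_l}\sum_{J\subseteq J_l}\frac{(\nu)_{|J|}}{(L)_{|J|}}\prod_{j\in J}\big(Y_je^{-\mathrm iu_l}-1\big).$$
Hence $E[\prod_lU_{l,\nu}\mid u,V]=e^{\mathrm i\nu s}\Phi(\nu)$, where $\Phi$ is a polynomial of degree less than $K$ with $\Phi(0)=1$. Its coefficients are trigonometric polynomials of degree less than $K$ in each $u_l$.

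Choose $u_l$ outside $V$. Given $V$ and the other $u$'s, its density is a trigonometric polynomial of degree less than $2K$. Integrating over $u_l$ shows that
$$E[e^{\mathrm i\nu's}\mid V]=E[e^{\mathrm i\nu's}\Phi(\nu)\mid V]=0$$
whenever $\nu'$ is a nonzero multiple of $3K$. It follows that $W$, $Z$ and $ZW$ have conditional mean zero, while
$$E[Z\overline W\mid V]=4\,E\Big[\sum_\nu w_\nu\Phi(\nu)\Bigm|V\Big]=4 .$$
Reweighting by (4.2) gives both claims. ∎

The *core* consists of independent uniform variables $x_1,\dots,x_t$, each with five attached links. Call its law $Q$, and call the $x$'s and $u$'s the *inner variables*. Their number is constant. Put
$$F_1=\prod_{j=1}^t\cos5x_j,\qquad F_0=\prod_{j=1}^t\operatorname{Re}\prod_{l=1}^5Z_{jl},$$
where $Z_{jl}$ belongs to the $l$th link of $x_j$. The function $F_0$ depends only on the bits of the ports, and it is bounded by a constant because $\rho\ge1/2$. Fix a constant $\gamma>0$ with $\gamma|F_k|\le1/2$, and let $Q_k=(1+\gamma F_k)Q$ for $k=0,1$.

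**Lemma 3.** *Both $Q_0$ and $Q_1$ are probability measures. Any collection $V$ of at most $2t-2$ inner variables and fewer than $K$ ports has the same law under both.*

*Proof.* We show that $E_Q[F_0\mid V]=E_Q[F_1\mid V]$. Call a link open if all its $u$'s are in $V$. At most two links are open.

If all the $x_j$ are in $V$, then at most $t-2$ of the $u$'s are, so no link is open. Lemma 2 then gives $E_Q[F_0\mid V]=F_1$.

Otherwise, take $x_j$ outside $V$, and let $o\le2$ be the number of its open links. By Lemma 2 and (4.2), the density of $x_j$ given $V$ is a trigonometric polynomial of degree at most $o$. For an open link, the conditional mean of $Z$ does not depend on $x_j$. Therefore $E_Q[\prod_lZ_{jl}\mid x_j,V]$ is a multiple of $e^{\mathrm i(5-o)x_j}$. As $5-o>o$, the $j$th factors of $F_0$ and $F_1$ both have conditional mean zero. The $t$ components of the core are independent under $Q$, so both conditional expectations vanish.

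Taking $V$ empty gives $E_QF_k=0$. ∎

### 4.5. The base model

Let $b_1,\dots,b_I$ be the bits of the ports, so that $I$ is a constant. For nonempty $T\subseteq\{1,\dots,I\}$, put $b_T=\prod_{l\in T}b_l$. Expand
$$\log(1+\gamma F_0)=\text{const}+\sum_T\alpha_Tb_T,\qquad|\alpha_T|\le1 .$$

A *sharing* of a bit $b$ is a uniformly random vector in $\{\pm1\}^K$ with product $b$. We call its $K$ positions *lanes*. A *refresh* draws a fresh uniform bit for each pair of lanes and multiplies both lanes by it. Its output is a sharing of the product of its input, and is otherwise independent of that input.

We attach a circuit to the core. Every fresh bit is supplied by a new source, and every multiplication is done by a unit. The variables other than the inner ones are divided into *cells* of size $O(B^2)$.

1. Each *port cell* contains one port. It forms a sharing of each of the port's two bits, using $K-1$ fresh bits for each.
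2. The *mixing cell* of lane $a$ computes, for every $T$, the product of the $a$th shares of the bits $b_l$ with $l\in T$.
3. For each $T$, these $K$ products pass through *stages* $(T,1),\dots,(T,N)$. A stage consists of two refreshes. Between them, each lane is copied by a one-input unit, whose output block is called a *tap*. The *lane cell* $(T,i,a)$ contains the units of lane $a$ in stage $(T,i)$ and the sources shared with lanes $a'>a$.

Divide the $K$ taps of each stage into *groups* of size $t$. On the pins $y_a$ of each group, place the factor
$$1+\tfrac12\prod_a\cos2y_a.\tag{4.3}$$
By Lemma 1(iv), this factor has conditional mean one given the inputs of the group's units. Taps feed no other unit, so the factor leaves the law of all other blocks unchanged.

Call the resulting law $P_*$. Its core has law $Q$, and it has $O(NB^2)\le q^{-K}$ variables.

The *skeleton* consists of the inner variables, the sources and the output blocks. Given the skeleton, the remaining variables of different units are independent, with laws that depend only on each unit's input and output blocks.

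**Local flips.** Fix a stage and two lanes. Flip the two sources that these lanes share in the stage, and every output block whose logical value changes as a result. This map flips the taps of the two lanes. It affects no block outside their cells, and no block that feeds a unit in any other cell. By Lemma 1(i) and (ii), it preserves the law of the skeleton. We call the finite group generated by these maps the *local flips*. A uniformly random local flip acts on the taps of each stage by an independent, uniformly random pattern of even size.

**The ideal law.** Let $\tilde P_*$ be obtained from $P_*$ by drawing every output block independently from $\mathcal R_b$, where $b$ is its logical value as computed from the bits of the sources. We retain the factors (4.3) and the conditional laws given the skeleton. The ideal skeleton law is also invariant under local flips.

Let $d_a$ be the logical bit of tap $a$. The *residual* of the tap is its block, flipped if $d_a=-1$. Under $\tilde P_*$, the residuals of different groups are i.i.d., and they are independent of the core and all logical bits.

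For a set $G$ of taps, write $\Psi_G=\prod_{a\in G}\psi(y_a)$ and $d_G=\prod_{a\in G}d_a$. Then $\Psi_G=\zeta_Gd_G$, where $\zeta_G\in[-1,1]$ depends only on the residuals. Lemma 1(iv) gives $E\zeta_G\ge2^{-t-1}$ for a group. For the set of all $K$ taps of a stage we use the subscript $T,i$. Thus $d_{T,i}=b_T$ and $\bar\rho:=E\zeta_{T,i}\ge c$.

Put $\eta_T=\tanh(\alpha_T/N)/\bar\rho$, so that $|\eta_T|\le C/N$. Under $\tilde P_*$,
$$E\Big[\prod_{T,i}(1+\eta_T\Psi_{T,i})\Bigm|\text{core}\Big]=\prod_T(1+\eta_T\bar\rho\,b_T)^N\;\propto\;1+\gamma F_0.\tag{4.4}$$

**Masks.** A cell is *exposed* if at least one of its variables is observed. Cells are exposed independently, each with probability at most $\bar q:=CqB^2$. Call a mask *good* if fewer than $K$ cells are exposed in each of the following collections:

- all port cells, mixing cells and first-stage lane cells, taken together;
- the lane cells of any two consecutive stages.

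A mask is bad with probability at most $CN\bar q^K\lessapprox q^{4t}$.

Let $V$ consist of the observed inner variables and the ports in exposed cells. Let $S$ consist of all residuals, the exposure indicators of the lane cells, and the tap bits of the exposed lane cells.

**Lemma 4.** *Let $f\ge0$ be a function of the core and the taps.*

*(i) If the average of $f$ over local flips lies in $[c,C]$, then the probability measures proportional to $fP_*$ and $f\tilde P_*$ are within $Cq^{2t}$ in total variation.*

*(ii) For each good mask there is a Markov kernel $\mathsf K$, not depending on $f$, that gives the law of the observed entries given $(V,S)$ under $f\tilde P_*$.*

*Proof.* (i) Generate the blocks in the order of the circuit, treating the taps of a group as one step. By Lemma 1(i) and (iii), the two skeleton laws differ by at most $CNe^{-cB}\le q^{2t}$, if $C_0$ is large. The measure $|P_*-\tilde P_*|$ on skeletons is invariant under local flips. So in $\int f\,d|P_*-\tilde P_*|$ we may replace $f$ by its average. The same averaging shows that the normalizing constants lie in $[c,C]$.

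(ii) Condition under $\tilde P_*$ on the core, all residuals and all tap bits. These determine $f$. It suffices to show that the conditional law of the observed entries depends only on $(V,S)$.

The contents of the exposed cells arise by independent randomization from $V$, $S$ and the logical bits that enter or are computed in those cells. These bits are determined by the exposed tap bits and four further collections.

- *The sharings formed in exposed port cells.* Their law depends only on $V$.
- *The shares of the other port bits, in those lanes whose mixing cell or some first-stage cell is exposed.* There are fewer than $K$ such lanes, so these shares are independent and uniform.
- *The outputs of each stage, in those lanes that are exposed in that stage or the next.* Even given all tap bits, stage outputs are independent sharings, and they are independent of the port sharings. Fewer than $K$ coordinates of each are involved, so these too are independent and uniform.
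- *The fresh bits of a refresh that touch an exposed lane.* Given the input and output of the refresh, its fresh bits are uniform subject to one parity equation per lane. The unexposed lanes form a nonempty complete graph. Hence every solution of the equations at the exposed lanes has the same number of completions. The law of these bits therefore depends only on the inputs and outputs of the exposed lanes. ∎

**Membership in the class.** Each model below is $P_*$ multiplied by some *weak factors*, by $1+\gamma F_1$, or by both. A weak factor involves $t$ variables, and its logarithm tends to zero with all derivatives as $q\to0$. All other factors involve at most $t$ variables and come from a fixed finite list of smooth positive functions. Each variable occurs in a bounded number of factors. Hence the degrees are bounded, and (2.1) holds with a constant $\Lambda_0$.

Marginal densities of boundedly many variables are bounded below. So every mixed derivative that arises from the fixed list is either identically zero or has norm at least a constant $2\kappa_0$. In particular, $x_1$ and $x_2$ have strength at least $\kappa_0$ when $1+\gamma F_1$ is present, and are not adjacent otherwise.

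### 4.6. Proof of Theorem 2(a)

We may assume that $nq^{2t-1}\le\frac1{12}\log m$. For each stage, add a *pool* of $M$ independent uniform variables. The total number of variables is then at most $m^{2/3}$.

Prior 1 is the point mass at $P_1=(1+\gamma F_1)P_*$, with all pool variables isolated.

To define prior 0, put $r=K/(t-1)$, and divide the taps of each stage into sets $G_1,\dots,G_r$ of size $t-1$. Choose a uniformly random variable $z$ from the pool of that stage, independently across stages. Multiply $P_*$ by the weak factors
$$\prod_{l=1}^r\big(1+\tau_T\chi_l(z)\Psi_{G_l}\big).\tag{4.5}$$
Here $\chi_l(z)=\cos(3^lz)$ for $l<r$, and $\chi_r=\pm\chi_1\cdots\chi_{r-1}$ with the sign of $\eta_T$. Also,
$$\tau_T=(2^{r-1}|\eta_T|)^{1/r}\le\tau:=CN^{-1/r}\le Cq^{t-5/4}.$$

Products over distinct subsets of $\{\chi_1,\dots,\chi_{r-1}\}$ are orthogonal, by uniqueness of balanced ternary expansions. The integral of (4.5) over $z$ is therefore $1+\eta_T\Psi_{T,i}$. Thus, under prior 0, the variables outside the pools have law
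$$P_0\propto\prod_{T,i}(1+\eta_T\Psi_{T,i})\,P_* .$$
Let $O_k$ be the law of one incomplete row from $P_k$, without the pools.

**Step 1: the laws $O_0$ and $O_1$ are close.** Both $P_0$ and $P_1$ have densities in $[c,C]$ relative to $P_*$. By Lemma 4(i), we may replace $P_*$ by $\tilde P_*$ at a cost of $Cq^{2t}$. The core then has law $Q_k$, by (4.4).

For $k=1$ and a good mask, $S$ is independent of the core. For $k=0$, the conditional law of $S$ given the core differs only in that the residuals of each stage are reweighted by $1+O(1/N)$. This changes it by at most $CN^{-1/2}\le Cq^{2t}$ in total variation.

By Lemmas 3 and 4(ii), no other difference arises unless the mask is bad or contains at least $2t-1$ inner variables. Hence $\mathrm{TV}(O_0,O_1)\le Cq^{2t-1}$. Since $dO_0/dO_1\le C$, we also have $\chi^2(O_0\|O_1)\le Cq^{2t-1}$. Markov's inequality, applied under $O_0^n$ to the likelihood ratio, gives
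$$O_0^n(\mathcal A)\le20e^{Cnq^{2t-1}}O_1^n(\mathcal A)+0.05.\tag{4.6}$$

**Step 2: the pools reveal almost nothing.** We work with the actual model under prior 0. For one row, let $D$ consist of the mask outside the pools and the orbit of the skeleton under the local flips generated by pairs of unexposed lane cells. These flips preserve the skeleton law under $P_0$, and they fix every block that lies in or feeds an exposed cell. So, given $D$, the observed entries outside the pools are independent of the pools.

Given $D$, the skeleton is uniform on its orbit, and the flips act separately on the stages. The attached variables $z$ are therefore conditionally independent. The conditional density $f_D$ of one of them is the orbit average of (4.5), divided by $1+\eta_T\Psi_{T,i}$.

We always have $|f_D-1|\le C\tau$. If every $G_l$ contains an unexposed lane, then the flips change the signs of the $\Psi_{G_l}$ by a uniform even pattern. Only the empty and the full product in (4.5) survive averaging, so $|f_D-1|\le C\tau^r$. Consequently,
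$$q\,E\int(f_D-1)^2\le Cq\big(\bar q^{\,t-1}\tau^2+\tau^{2r}\big)\lessapprox q^{3t-5/2}.$$
Since $t\ge2$, the left side is at most $q^{2t-1}$ for small $q$.

Now condition on $D_1,\dots,D_n$. Relative to isolated uniform variables, the data from one pool have a density that is the average of $M$ i.i.d. likelihood ratios, one per column. Each has second moment $\prod_{i=1}^n\{1+q\int(f_{D_i}-1)^2\}$. The expected $\chi^2$-divergence is thus at most $e^{nq^{2t-1}}/M$.

Sum the resulting total variation bounds over the pools. Since $N\le m^{1/12}$, the law $\bar O_0$ is within
$$CN\big(e^{nq^{2t-1}}/M\big)^{1/2}\le Cm^{-1/24}\le0.05$$
of $O_0^n$ with independent uniform pools. Together with (4.6), this proves (4.1). ∎

### 4.7. Proof of Theorem 2(b)

We may assume that $n\le q^{-2t+1/2}$. There are now no pools. Let $G$ range over the groups of $t$ taps, of which each stage has $r=K/t$. Put
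$$\tau_T=|\eta_T|^{1/r}\le\tau:=CN^{-1/r}\le Cq^{t-1/4}.$$
For an array $\sigma$ with one sign per group, define
$$f_\sigma=\prod_G(1+\tau_T\sigma_G\Psi_G),$$
where $T$ is the index of the stage that contains $G$.

Let $\Sigma_0$ be the set of arrays whose product over each stage $(T,i)$ is the sign of $\eta_T$, taken to be $+1$ if $\eta_T=0$. Let $\Sigma_1$ be the set of arrays for which this product is $(-1)^i$. Prior $k$ draws $\sigma$ uniformly from $\Sigma_k$ and uses the model
$$P_{0,\sigma}\propto f_\sigma P_*\qquad\text{or}\qquad P_{1,\sigma}\propto(1+\gamma F_1)f_\sigma P_* .$$
Any two variables that share a weak factor also share a factor (4.3), and no other factor. So for small $q$, every edge has strength at least $\kappa_0$. Write $O_{k,\sigma}$ for the law of one incomplete row.

**Step 1: separating the taps from the core.** The average of $f_\sigma$ over local flips is $\prod_{T,i}(1\pm|\eta_T|\Psi_{T,i})$, which lies in $[c,C]$. By Lemma 4(i), we may pass to $\tilde P_*$ at a cost of $Cq^{2t}$. The core then has law $Q_k$. For $k=0$ this is (4.4). For $k=1$, the factors $1\pm|\eta_T|\bar\rho b_T$ multiply in pairs to constants.

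Let $S_G$ be the part of $S$ that concerns group $G$. Let $\mu_\pm$ be its law when the $t$ tap bits are drawn independently and uniformly and the result is reweighted by $1\pm\tau_T\zeta_Gd_G$. Under this law, $e_G:=E[d_G\mid S_G]$ equals $d_G$ if all $t$ cells are exposed, and $\pm\tau_T\zeta_G$ otherwise. Hence $Ee_G^2\le\bar q^{\,t}+\tau^2\le C\bar q^{\,t}$.

Given the core, the stages are independent. Within a stage, the groups follow the product of these reweighted laws, conditioned on $\prod_Gd_G=b_T$. Their summaries $S_G$ therefore have density
$$\frac{1+b_T\prod_Ge_G}{1+b_T\prod_GEe_G}$$
relative to $\bigotimes_G\mu_{\sigma_G}$. The denominator is $1+O(1/N)$, so the $\chi^2$-divergence is at most $C\bar q^K$. Over all stages, the total variation distance is at most $C(N\bar q^K)^{1/2}\lessapprox q^{2t}$.

For any $k$ and any $\sigma$, define a law $H_{k,\sigma}$ as follows. Draw the mask. Given the mask, draw $V$ from $Q_k$ and, independently, $S$ from $\bigotimes_G\mu_{\sigma_G}$. Report the mask together with a draw from $\mathsf K$, or with a dummy symbol if the mask is bad. We have shown that
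$$\mathrm{TV}(O_{k,\sigma},H_{k,\sigma})\le\delta\quad\text{for all }\sigma\in\Sigma_k,\tag{4.7}$$
where $\delta\lessapprox q^{2t}$. In particular, $n\delta\to0$ as $q\to0$.

**Step 2: the products of the signs cannot be detected.** Relative to their average, the laws $\mu_\pm$ have densities $1\pm\tau_T\zeta_Gd_G\mathbf 1\{\text{all }t\text{ cells are exposed}\}$. We use the inequalities
$$v^2\le(\sqrt{1+v}-\sqrt{1-v})^2\le2v^2,\qquad|v|\le1 .$$
Write $\mu_\pm^n=(1\pm v_G)\bar\mu$, where $\bar\mu$ is the average of the two product laws. Then
$$\int v_G^2\,d\bar\mu\le\mathrm{Hel}^2(\mu_+^n,\mu_-^n)\le n\,\mathrm{Hel}^2(\mu_+,\mu_-)\le2n\bar q^{\,t}\tau^2 .$$
Averaging over the signs of one stage, with their product fixed, gives the density $1\pm\prod_Gv_G$ relative to $\bar\mu^{\otimes r}$. Under either prior, the $\chi^2$-divergences of all stages sum to at most
$$CN(n\bar q^{\,t}\tau^2)^r\le C(n\bar q^{\,t}\tau)^r\lessapprox q^{r/4}.$$
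The stages are independent, and the reference law is the same for both priors. Writing $E_k$ for the average over $\Sigma_k$, we obtain
$$\mathrm{TV}\big(E_0H_{0,\sigma}^n,\;E_1H_{0,\sigma}^n\big)\to0.\tag{4.8}$$

**Step 3: comparing the cores.** Call a mask *large* if it contains at least $2t-1$ inner variables. Let $w=3$ on large masks and $w=1$ on the others. Lemma 3 and the bound $Q_0\le3Q_1$ give $H_{0,\sigma}\le wH_{1,\sigma}$. By (4.7), for $\sigma\in\Sigma_1$ the measure $\min(H_{0,\sigma},wO_{1,\sigma})$ has mass at least $1-3\delta$.

By Markov's inequality, with probability at least $0.95$ there are at most $Cnq^{2t-1}$ large masks among the $n$ rows. Taking products therefore gives
$$H_{0,\sigma}^n(\mathcal A)\le3^{Cnq^{2t-1}}O_{1,\sigma}^n(\mathcal A)+0.05+3n\delta,\qquad\sigma\in\Sigma_1 .$$
Average over $\Sigma_1$. By (4.7) and (4.8), the averaged left side is within $o(1)$ of $\bar O_0(\mathcal A)$, uniformly in $\mathcal A$. This proves (4.1) for small $q_0$. ∎

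## 5. Discussion

For the classes studied here, the number of variables that enter one term of the score matching loss determines the cost of missing data. In high dimensions, no use of the likelihood and no amount of computation reduces the exponent $2t-1$. Proposition 1 shows that an analysis in fixed dimension cannot see this effect.

Corollary 1 is sharp in $q$ and $m$ only. Our constants, including $\Lambda_0$ and $A$, are very large, and the dependence on $\Lambda$ and $\kappa$ in Theorem 1 has not been optimized. The hard distributions can be carried to $\mathbb R^m$ or the positive orthant by coordinatewise transformations, which preserve the graph and the masks. However, the theorem is a worst-case statement over a smoothness class. It gives no lower bound for a particular parametric family, such as the truncated Gaussian one.

We leave two questions open. The first is whether the rate for exact recovery remains $q^{-(2t-1)}\log m$ when $\log m$ is much larger than $q^{-1/2}$. The second is how the exponent of $1/q$ passes from $t$ to $2t-1$ as $m$ grows through the powers of $1/q$.

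## Appendix A. Noisy Circuits

We prove Lemma 1. By Friedman (2008), for fixed $\Delta\ge3$, the nontrivial eigenvalues of a random $\Delta$-regular graph are at most $2\sqrt{\Delta-1}+o(1)$ in modulus, with probability tending to one. Take $\Delta=301$. For every large even $B$, there is then a $\Delta$-regular graph on $B$ vertices whose normalized adjacency matrix $\mathbf A$ has nontrivial eigenvalues at most $1/8$ in modulus.

For a vertex set $J$, we have $\|\mathbf A\mathbf 1_J-(|J|/B)\mathbf 1\|_2^2\le|J|/64$. Hence
$$|J|\le B/4\ \Longrightarrow\ \text{at most }|J|/4\text{ vertices have a majority of their neighbors in }J.\tag{A.1}$$

Fix a small absolute constant $\epsilon_0>0$. Choose smooth functions $\psi,\varphi:\mathbb T\to[-1,1]$ that change sign under a shift by $\pi$ and satisfy
$$\|\varphi\|_\infty<1,\qquad\int|\varphi|=1-\epsilon_0,\qquad\psi=\operatorname{sign}\varphi\ \text{ wherever }\varphi\ne0 .$$

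### A.1. Sources

Let $\boldsymbol\psi=(\psi(y_l))_{l\le B}$, with average $\bar\psi$. A source has density proportional to $\exp(10\,\boldsymbol\psi^T\mathbf A\boldsymbol\psi)$. Its bit is the sign of $\bar\psi$, with ties decided by whether $y_1\in[0,\pi)$.

The quadratic form equals $B$ on a set of measure at least $3^{-B}$. In general it is at most $B-\frac78B(1-\bar\psi^2)$, which is at most $4B/5$ when $|\bar\psi|<7/8$. That event therefore has probability at most $3^Be^{-2B}$. It follows that $E[b\bar\psi]\ge1/2$, so some coordinate can serve as the pin. This proves (i).

### A.2. Gates

A noisy gate for a Boolean function $f$ rounds its inputs $y_1,\dots,y_k$ independently to signs with means $\psi(y_l)$. It evaluates $f$ on these signs to get a bit $b$, and draws its output from the density $1+b\varphi$.

Note that $1+b\varphi=(1-|\varphi|)+2(b\varphi)_+$. So with probability $\epsilon_0$ the gate *fails*, and its output ignores the inputs. Otherwise its output $y$ has $\psi(y)=b$.

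We now represent the gate by pairwise factors. Its kernel is a multilinear function $\Phi(v)$ of $v_0=\varphi(y)/\|\varphi\|_\infty$ and $v_l=\psi(y_l)$, and $\Phi$ is positive on $[-1,1]^{k+1}$. For $\varrho\in(0,1)$,
$$\Phi(v)=\sum_{a\in\{\pm1\}^{k+1}}2^{-k-1}\Phi(a/\varrho)\prod_{l=0}^k(1+\varrho a_lv_l),$$
and the coefficients are positive if $\varrho$ is close to one.

Take a smooth loop $\ell:\mathbb T\to(-1,1)^{k+1}$ that, for each $a$, equals $\varrho a$ on some arc. Subtracting a small positive multiple of $\int\prod_l(1+\ell_l(z)v_l)\,dz$ from $\Phi$ leaves the coefficients positive. Hence
$$\Phi(v)=\int w(z)\prod_{l=0}^k\big(1+\ell_l(z)v_l\big)\,dz,$$
where $w$ is that small constant plus smooth nonnegative bumps on the arcs. Including $z$ as an additional variable gives the required factors.

### A.3. Units

A unit has layers $0,\dots,B$, each with $B$ gates. Layer 0 multiplies the inputs coordinatewise. Each gate in a later layer takes the majority of its $\Delta$ neighbors in the preceding layer. The output is layer $B$. Property (v) is now clear, and (ii) holds because majority is an odd function.

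Let $\mathcal R_b$ be the output law when layer 0 is replaced by a block on which $\psi\equiv b$. Couple this run with a run on inputs that carry bits with product $b$. In layers $1,\dots,B$, use the same failures and the same random numbers for rounding and for drawing outputs.

*Mark* a gate in layer 0 if $\psi\ne b$ there in the second run. Mark a later gate if it fails or if a majority of its inputs are marked. Unmarked gates have $\psi=b$ in both runs.

In layer 0, gates are marked independently, with average probability at most $1/8+\epsilon_0$. By Hoeffding's inequality, outside an event of probability $e^{-cB}$, layer 0 has at most $B/4$ marks and each later layer has at most $B/32$ failures. By (A.1), every layer then has at most $B/4$ marks, and the last has at most $B/16$. So both outputs carry $b$.

Suppose in addition that the outputs differ at some gate. Then there is a path back to layer 0 along which the runs differ. Its gates in layers $1,\dots,B$ are marked and have not failed. Let $\mathcal W$ be the set of gates in these layers that can be reached from the given output gate by moving repeatedly from a gate that has not failed to one of its marked inputs. The set $\mathcal W$ is connected and $|\mathcal W|\ge B$.

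Applying (A.1) layer by layer shows that at most $(|\mathcal W|+B/4)/4\le|\mathcal W|/2$ gates of $\mathcal W$ have not failed. In a graph of degree at most $2\Delta$, at most $(2e\Delta)^k$ connected sets of size $k$ contain a given vertex. The probability that such a set $\mathcal W$ exists is therefore at most
$$B\sum_{k\ge B}\big(4e\Delta\sqrt{\epsilon_0}\big)^k\le e^{-cB},$$
provided $\epsilon_0$ is small. This proves (iii).

Finally, every output coordinate has a density of the form $1+\mu\varphi$. Thus
$$E\cos2y=0,\qquad E\psi(y)=\mu\int|\varphi|,\qquad E\psi(y)\cos2y=\mu\int|\varphi|\cos2y .$$
Under $\mathcal R_+$, some coordinate has $E\psi(y)\ge1/2$ by (iii). Taking it as the pin proves (iv). ∎
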